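\documentclass[a4paper]{article}

\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round,comma,authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark*}{Remark}

\newcommand{\argmin}{\operatorname*{\arg\min}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\cp}{\operatorname{cp}}
\newcommand{\fsp}{\operatorname{fsp}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bAL}{\hat\beta_{\textnormal{\tiny AL}}}
\newcommand{\bALj}{\hat\beta_{\textnormal{\tiny AL},j}}
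\newcommand{\bLS}{\hat\beta_{\textnormal{\tiny LS}}}
\newcommand{\bLSj}{\hat\beta_{\textnormal{\tiny LS},j}}

\setlist[enumerate]{label=(\alph{enumi}),ref=(\alph{enumi})}

\begin{document}

\title{Confidence Regions Based on Arbitrary Penalized Estimators and
the Exponential Price of a Non-Adaptive Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study least-squares estimation with an arbitrary penalty in a
linear regression model of full rank. The penalty may be non-convex,
non-separable and tailored to the regressors, but it may not depend on
the response. We first show that the zero-one law for minimal
coverage, known for the adaptive Lasso, holds for convex confidence
regions based on any such estimator that selects consistently. We then
optimize over the penalty. If zero coefficients are selected with
probability at most $\delta \to 0$, uniformly in the other
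coefficients, there is an asymptotically smallest confidence region.
We identify it for every design, together with a norm penalty that
attains it. Its radius can be exponential in the number $p$ of
regressors for nearly orthogonal designs, and it is superpolynomial
for typical Gaussian designs once $p \gg \sqrt{n}\log n$. In the same
well-conditioned designs, the adaptive Lasso meets the requirement
with a radius of order $p$. In finite samples, there are nearly
orthogonal designs in which every penalty incurs a maximal risk of
order at least $p/\delta^{1-\eta}$, for any given $\eta > 0$, while
the adaptive Lasso attains $p\log^2(1/\delta)$.
\end{abstract}

\section{Introduction} \label{sec:intro}

Two remedies are commonly proposed for the shortcomings of the Lasso
of \cite{Tibshirani96} as a variable selector. One changes the shape
of the penalty, as in SCAD \citep{FanLi01} and MCP \citep{Zhang10}.
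The other lets the data choose weights in the penalty, as in the
adaptive Lasso of \cite{Zou06}. Both lead to the oracle property, so
pointwise asymptotics do not tell them apart.

Uniform results have so far also treated them alike. Every sparse
estimator has unbounded scaled risk \citep{LeebPoetscher08} and leads
to large confidence sets \citep{Poetscher09}. Precise statements exist
for particular methods. \cite{PoetscherSchneider10} treat three
thresholding rules with orthogonal regressors, and
\cite{EwaldSchneider18} treat the Lasso with general ones. Our
starting point is \cite{AmannSchneider18}, who associate a benchmark
set with the adaptive Lasso. Regions built from slightly larger sets
have minimal coverage tending to one, and those built from slightly
smaller sets have minimal coverage tending to zero. They attribute
this to bias dominating the random error and remark that such behavior
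is common to penalized estimators. This raises three questions. Does
every penalty have a benchmark set? Which penalty has the smallest
one? And does the adaptive Lasso achieve anything that a well-chosen
fixed penalty cannot?

\smallskip

In this paper, we answer these questions with no assumption on the
form of the penalty. Every penalized estimator has a benchmark set for
convex regions. To compare penalties, we bound the probability of
selecting a given zero coefficient by $\delta$, whatever the other
coefficients are. As $\delta \to 0$, the smallest possible benchmark
set is $\sqrt{2\log(1/\delta)}\,\N$, where $\N$ is a convex body
generated from the design by repeated restricted least-squares fits.
It is attained by a norm penalty, which reduces to the $l_1$-penalty
for orthogonal regressors and selects consistently for every limiting
design.

\smallskip

Our main finding is that $\N$ can be enormous. Its radius can grow
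exponentially with the dimension even if the design is arbitrarily
close to orthogonal. For independent Gaussian regressors it is
superpolynomial once $p \gg \sqrt{n}\log n$. The adaptive Lasso needs
only a radius of order $p$ whenever the variance inflation factors are
bounded. Data-dependent weights thus give a uniform advantage that no
change in the shape of the penalty can reproduce.

\smallskip

The earlier negative results known to us concern narrower classes.
False selections by the Lasso are studied in \cite{Zou06},
\cite{ZhaoYu06} and \cite{SuEtAl17}. Lower bounds on the risk are
given by \cite{PathakMa24} for the Lasso, by \cite{ZhangEtAl17} for
local minima with separable penalties, and by
\cite{CelentanoMontanari22} for convex penalties with Gaussian
designs. Related in spirit is the finding of \cite{CohenSackrowitz08}
that multiple tests based on marginal statistics can be inadmissible
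under dependence. Our proofs use only the classical fact that a
penalized fit is a subgradient of a convex function of the data
\citep[see][]{GribonvalNikolova20}. The set $\N$ links the problem to
successive projections onto hyperplanes. That their orbits are bounded
is due to \cite{AharoniEtAl84}, and the lengths of such paths are
studied by \cite{GunturkThao19}. We prove the bounds we need directly.

\smallskip

Section~\ref{sec:setting} fixes the notation, and
Section~\ref{sec:law} contains the zero-one law. The smallest
confidence region is determined in Section~\ref{sec:smallest} and
compared with that of the adaptive Lasso in
Section~\ref{sec:compare}. Section~\ref{sec:summary} concludes. The
proofs are collected in Appendix~\ref{sec:proofs}.

\section{Setting and Notation} \label{sec:setting}

Let
$$
y = X\beta + \eps, \qquad \eps \sim N(0,\sigma^2 I_n),
$$
where $X \in \R^{n \times p}$ is fixed and has rank $p$, and
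$\sigma > 0$ is known. We write $\bLS$ for the least-squares (LS)
estimator and
$$
s_j = \sigma\sqrt{((X'X)^{-1})_{jj}}, \qquad
v_j = (X'X)_{jj}\,((X'X)^{-1})_{jj}, \qquad v^* = \max_j v_j
$$
for its standard errors, the variance inflation factors and their
maximum. Distances are measured by $\|b\|_X = \|Xb\|/\sigma$, where
$\|\cdot\|$ is the Euclidean norm. The unit ball $\E$ of $\|\cdot\|_X$
has the shape of the LS confidence ellipsoid. It is contained in the
box $\B = \{b : |b_j| \leq s_j \text{ for all } j\}$.

By a \emph{penalized estimator} we mean
$$
\hat\beta \in \argmin_{b \in \R^p}\; \|y - Xb\|^2 + 2\pen(b),
$$
where $\pen : \R^p \to (-\infty,\infty]$ is any function for which the
minimum is finite and attained for all $y$. Ties are resolved by a
measurable function of $\bLS$. The penalty may depend on $n$, $X$ and
$\sigma$ in any way, but not on $y$. This covers the Lasso, SLOPE,
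group penalties, SCAD, MCP, bridge estimators, LS after selection by
AIC or BIC with known variance, and posterior modes. It does not cover
the adaptive Lasso $\bAL$, whose penalty is
$\sum_j \lambda_j|b_j|/|\bLSj|$. For the latter, we ignore the null
event that some $\bLSj$ vanishes.

For an estimator $\hat\beta$ and a Borel set $\K$, the \emph{minimal
coverage probability} and the \emph{false selection probability} are
$$
\cp(\hat\beta,\K) = \inf_{\beta \in \R^p}\P_\beta(\beta \in \hat\beta - \K),
\qquad
\fsp(\hat\beta) = \max_{1 \leq j \leq p}\ \sup_{\beta:\,\beta_j = 0}
\P_\beta(\hat\beta_j \neq 0).
$$
Thus $\fsp(\hat\beta) \leq \delta$ says that the selection of a
regressor is a test of level $\delta$ for its coefficient. The
condition $\fsp(\hat\beta) \to 0$ is the uniform version of sparsity
as defined in \cite{Poetscher09}. We put
$t_\delta = \sqrt{2\log(1/\delta)}$ and note that
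$2\Phi(-t_\delta) \leq \delta$, where $\Phi$ is the standard normal
cdf. Dependence on $n$ is mostly suppressed.

\section{Relationship to LS estimator and a zero-one law} \label{sec:law}

For a penalized estimator, let $\M$ be the closed convex hull of all
values taken by $\hat\beta - \bLS$, and let
$R = \sup_{m \in \M}\|m\|_X$. A confidence region can clearly be
obtained by enlarging $\M$. The converse is less obvious. The
estimator may be discontinuous, and some values of $\hat\beta - \bLS$
may be unlikely under every $\beta$. It turns out that a convex region
has to account for all of them.

\begin{theorem}[Zero-one law] \label{thm:law}
Let $\hat\beta$ be a penalized estimator with $0 < R < \infty$, let
$\K$ be closed and convex, and let $0 < \eta \leq 1$.
\begin{enumerate}
\item If $\M + \eta R\,\E \subseteq \K$, then
$\cp(\hat\beta,\K) \geq 1 - p/(\eta R)^2$.
\item If $\M \not\subseteq \K + \eta R\,\E$, then
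$\cp(\hat\beta,\K) \leq 144\,p/(\eta^2R)^2$.
\end{enumerate}
If $R = \infty$, then $\cp(\hat\beta,\K) = 0$ for every bounded set
$\K$.
\end{theorem}

The two bounds tend to one and zero whenever $R^2/p \to \infty$. For
fixed $p$, this holds for every sequence of penalties that selects
consistently, because
$\P_0(\hat\beta = 0) \leq \P(\chi^2_p \leq R^2)$.

\begin{remark*}
The proof needs only that the errors have mean zero and covariance
matrix $\sigma^2I_n$. It also applies to posterior means in the
Gaussian model, which are gradients of convex functions in the
coordinates of the appendix. For those, the equivalence of bounded
risk and $R < \infty$ goes back to \cite{Brown71}.
\end{remark*}

For the usual non-convex penalties, the benchmark set is explicit.

\begin{proposition}[Subadditive penalties] \label{prop:subadd}
Suppose that $\pen$ is finite, even and subadditive with
$\pen(0) = 0$. Then
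$$
\M = \{m \in \R^p : 2m'X'Xb \leq \|Xb\|^2 + 2\pen(b)
\text{ for all } b \in \R^p\},
$$
provided that the set on the right has non-empty interior.
\end{proposition}

This applies to $\pen(b) = \sum_j f_j(|b_j|)$ whenever the $f_j$ are
concave, non-decreasing and not identically zero with $f_j(0) = 0$. In
particular, it covers SCAD, MCP and BIC in any design.

\section{The smallest confidence region} \label{sec:smallest}

For $1 \leq j \leq p$ and $|\tau| \leq 1$, let
$$
D_{j,\tau}\,b = \argmin\{\|X(\tilde b - b)\| : \tilde b \in \R^p,\
\tilde b_j = \tau s_j\}.
$$
This map pins the $j$-th coefficient at a value within one standard
error of zero and refits all the others. Call a point \emph{reachable}
if it is the image of $0$ under a finite composition of such maps.
Define
$$
\N = \text{the closed convex hull of the reachable points}, \qquad
\rho(X) = \sup_{m \in \N}\|m\|_X.
$$
Next, let
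$$
\|b\|_* = \sup \sum_{k \geq 1}\|X(b^k - b^{k-1})\|, \qquad
b^0 = b, \quad b^k = D_{j_k,0}\,b^{k-1},
$$
with the supremum taken over all finite sequences $j_1,j_2,\dots$ of
indices. This is the longest distance the fit can travel when, in each
step, one regressor is left out and all others are refitted. For
orthogonal columns $X_j$, it equals $\sum_j\|X_j\|\,|b_j|$.

\begin{proposition}[A norm penalty] \label{prop:norm}
The set $\N$ is compact and symmetric, $\B \subseteq \N$, and
$\rho(X) \leq p\,(v^*)^{p/2}$. The function $\|\cdot\|_*$ is a norm.
The estimator $\hat\beta_*$ with penalty $\sigma t_\delta\|b\|_*$
satisfies, for all $y$,
$$
\hat\beta_* - \bLS \in t_\delta\,\N \qquad \text{and} \qquad
\hat\beta_{*,j} = 0 \text{ whenever } |\bLSj| \leq t_\delta s_j.
$$
In particular, $\fsp(\hat\beta_*) \leq \delta$.
\end{proposition}

Suppose that $X'X/n$ has a positive definite limit,
$t_\delta \to \infty$ and $t_\delta/\sqrt{n} \to 0$. Then
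$\hat\beta_*$ is uniformly consistent and selects consistently. No
irrepresentable condition is needed, unlike for the Lasso.

The next theorem shows that no other penalty can improve on $\N$.

\begin{theorem}[Forced zeros] \label{thm:zeros}
For all $p$, $v \geq 1$ and $0 < d < 1$ there is a $\delta_0 > 0$ with
the following property. If $v^* \leq v$ and $\delta \leq \delta_0$,
then every penalized estimator with $\fsp(\hat\beta) \leq \delta$
satisfies
$$
\hat\beta = 0 \quad \text{ whenever } \quad \bLS \in d\,t_\delta\,\N.
$$
\end{theorem}

The assumption is probabilistic and concerns one coefficient at a
time, while the conclusion holds surely and concerns the whole vector.
It leads to the solution of our optimization problem.

\begin{theorem}[Smallest confidence region] \label{thm:smallest}
Let $p$ be fixed, let $X'X/n$ converge to a positive definite matrix,
and let $\delta = \delta_n \to 0$.
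\begin{enumerate}
\item Take any sequence of penalized estimators with
$\fsp(\hat\beta) \leq \delta$ and any Borel sets $\K_n$ with
$\liminf_n \cp(\hat\beta,\K_n) > 0$. Then, for every $0 < d < 1$, we
have $d\,t_\delta\,\N \subseteq \K_n$ for all large $n$.
\item For every $d > 1$, we have
$\cp(\hat\beta_*,d\,t_\delta\,\N) \to 1$.
\item With the infimum taken over all penalized estimators with
$\fsp(\hat\beta) \leq \delta$,
$$
\inf_{\hat\beta}\ \sup_{\beta \in \R^p}\
\mathbb{E}_\beta\|\hat\beta - \beta\|_X^2
= (2 + o(1))\,\rho(X)^2\log(1/\delta),
$$
and $\hat\beta_*$ attains the right-hand side.
\end{enumerate}
\end{theorem}

The sets $\K_n$ need not be convex or bounded. Since optimality holds
in the sense of inclusion, the same penalty asymptotically minimizes
the volume, the diameter and the length of the interval for each
linear function of $\beta$. Non-convex penalties offer no first-order
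gain in any of these criteria.

\begin{remark*}
Thresholding each $\bLSj$ at $t_\delta s_j$ gives an estimator that
differs from $\bLS$ by an element of $t_\delta\B$. We have $\N = \B$
only if $X'X$ is diagonal. Indeed, if the $j$-th and $k$-th LS
coefficients have correlation $r \neq 0$, then $D_{j,1}$ maps a corner
of $\B$ with $b_j = -s_j$ and $b_k = \sgn(r)s_k$ to a point with
$|b_k| = (1 + 2|r|)s_k$. Hence, in a non-orthogonal design, no penalty
matches thresholding as $\delta \to 0$.
\end{remark*}

\section{Comparison with the adaptive Lasso} \label{sec:compare}

Componentwise tuning lets the adaptive Lasso control false selections
in any design.

\begin{proposition}[Adaptive Lasso] \label{prop:AL}
Let $V = \sum_j\sqrt{v_j}$ and
$\lambda_j = \sigma^2t_\delta^2\,V\sqrt{v_j}$. Then
$\fsp(\bAL) \leq \delta$ and $\|\bAL - \bLS\|_X \leq t_\delta V$.
\end{proposition}

As $\delta \to 0$, a confidence ellipsoid around the adaptive Lasso
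therefore needs a radius of at most $(1 + o(1))\,t_\delta\,p\sqrt{v^*}$.
Around the best penalized estimator, it needs a radius of
$(1 + o(1))\,t_\delta\,\rho(X)$. It remains to see how large $\rho(X)$
is.

\begin{theorem}[Size of the smallest region] \label{thm:size}
We always have $\rho(X) \geq \sqrt{p}$.
\begin{enumerate}
\item For $n \geq p$ and $1 < v \leq 2$,
$$
\tfrac{1}{4}\,2^{(v-1)p/24} \;\leq\; \sup_{X:\,v^* \leq v}\rho(X)
\;\leq\; p\,e^{(v-1)p/2}.
$$
\item Let $X$ have independent standard normal entries, and let
$n \geq p \to \infty$. Then, with probability tending to one,
$$
\rho(X) \geq \frac{1}{\sqrt{p}}\exp\left(\frac{p}{51\sqrt{n}}\right).
$$
If $p^2/n \to 0$, then $\rho(X) \leq \sqrt{6p}$ with probability
tending to one.
\end{enumerate}
\end{theorem}

By part (a), the worst case is exponential in $p$ however close $v$ is
to one. Part (b) shows that the effect is not confined to special
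designs. For $n = 2p$, say, the variance inflation factors of a
Gaussian design are bounded with high probability. The constant for
the adaptive Lasso is then $O(p)$, and the constant for the best
penalty is at least $e^{c\sqrt{p}}$ for some $c > 0$.

The mechanism is as follows. Suppose that a penalized fit vanishes in
certain directions on some region of the data. Then the rest of the
fit cannot react to movements in these directions within the region. A
further coefficient must therefore be dropped as soon as it is
insignificant at \emph{some} point attainable by such a movement. This
widens the region for that coefficient, and the widening compounds
from one coefficient to the next.

So far, $\delta$ tends to zero before $p$ grows. Our last result
removes this order of limits.

\begin{theorem}[Separation in finite samples] \label{thm:finite}
For every $0 < \eta < 1$ there are $N$ and $\delta_0 > 0$ such that
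the following holds for all $\delta \leq \delta_0$ and
$n \geq p \geq N\log(1/\delta)$. There are a design, with $X'X$ of
condition number at most $1 + \eta$, and a vector $\beta$ such that
\begin{enumerate}
\item every penalized estimator with $\fsp(\hat\beta) \leq \delta$
satisfies
$$
\P_\beta\left(\|\hat\beta - \beta\|_X^2 \geq \frac{p}{\delta^{1-\eta}}\right)
\geq 1 - 2\delta^{\eta/4};
$$
\item the adaptive Lasso can be tuned so that
$\fsp(\bAL) \leq \delta$ and, whatever the true parameter,
$$
\|\bAL - \bLS\|_X^2 \leq 4Np\log^2(1/\delta).
$$
\end{enumerate}
\end{theorem}

At the Bonferroni level $\delta = \alpha/p$, the maximal risk and the
squared radius of a valid confidence ellipsoid are thus of order at
least $p^{2-\eta}$ for every penalty. For the adaptive Lasso they are
$O(p\log^2p)$. For $\delta = e^{-p/N}$, the gap is exponential in $p$.

\section{Summary and conclusions} \label{sec:summary}

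The zero-one law of \cite{AmannSchneider18} extends, for convex
regions, to all penalized estimators. Under uniform control of false
selections, there is a smallest benchmark set, and it belongs to a
norm penalty. This set can be exponentially larger than the benchmark
set of the adaptive Lasso, even for nearly orthogonal regressors.
Although the adaptive Lasso and non-convex penalties share the oracle
property, they are far from interchangeable when both selection and
inference have to be valid uniformly.

Our lower bounds concern global minimizers and penalties that do not
depend on the response. They do not cover local minimizers or a
multiplier chosen by cross-validation. We also leave open whether the
power of $\delta$ in Theorem~\ref{thm:finite} can be improved and how
hard it is to evaluate $\|\cdot\|_*$.

\appendix
\section{Appendix -- Proofs} \label{sec:proofs}

Let $A$ be the lower triangular matrix with positive diagonal and
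$A'A = X'X$. We identify $b$ with $x = Ab/\sigma$ and keep the names
of all sets. Then $\|\cdot\|_X$ becomes the Euclidean norm, $\beta$
becomes a vector $\mu$, and $\bLS$ becomes $\mu + Z$ with
$Z \sim N(0,I_p)$. Let $u_j$ be the $j$-th column of $(A^{-1})'$,
scaled to length one. Its entries satisfy $u_{jj} > 0$ and
$u_{ij} = 0$ for $i > j$, and
$$
b_j/s_j = u_j'x, \qquad D_{j,\tau}\,x = x + (\tau - u_j'x)\,u_j.
$$
The Gram matrix $\Gamma$ of the $u_j$ is the correlation matrix of
$\bLS$, so that $(\Gamma^{-1})_{jj} = v_j$. Hence
\begin{equation} \label{eq:dist}
\operatorname{dist}\big(u_j,\operatorname{span}\{u_i : i \neq j\}\big) = v_j^{-1/2}.
\end{equation}

A penalized estimator becomes $T(\mu + Z)$, where $T(x)$ maximizes
$$
\xi \mapsto x'\xi - \|\xi\|^2/2 - \pen(\sigma A^{-1}\xi)/\sigma^2.
$$
The maximal value $\psi(x)$ is finite and, as a supremum of affine
functions, convex in $x$. Inserting $\xi = T(x)$ into the problem at
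$\tilde x$ gives
\begin{equation} \label{eq:subgrad}
\psi(\tilde x) \geq \psi(x) + T(x)'(\tilde x - x).
\end{equation}
Adding the same inequality with $x$ and $\tilde x$ exchanged gives
\begin{equation} \label{eq:mono}
(T(\tilde x) - T(x))'(\tilde x - x) \geq 0.
\end{equation}
Finally, if $\fsp(\hat\beta) \leq \delta$, the Neyman--Pearson lemma
for the null mean $x - (u_j'x)u_j$ against the mean $x$ yields
\begin{equation} \label{eq:NP}
\P\big(u_j'T(x + Z) \neq 0\big) \leq \Phi\big(|u_j'x| + \Phi^{-1}(\delta)\big)
\qquad \text{for all } x \text{ and } j.
\end{equation}

\subsection{Proofs for Section~\ref{sec:law}}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Write $U = T(\mu + Z) - \mu$, so that coverage means $U \in \K$. We
always have $U - Z \in \M$. In part (a), coverage therefore holds when
$\|Z\| \leq \eta R$, and Markov's inequality with
$\mathbb{E}\|Z\|^2 = p$ gives the claim.

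For part (b), assume $\K \neq \varnothing$ and put $r = \eta R$. Since
$\K + r\E$ is closed and convex, it misses some actual value
$m_0 = T(x_0) - x_0$. Hence there is a unit vector $e$ with
$e'(m_0 - k) > r$ for all $k \in \K$. Choose $\mu = x_0 + re/2$ and
let
$$
\Delta = T(\mu + Z) - T(x_0) = U - m_0 + re/2.
$$
Then $\|\Delta\| \leq 2R + r/2 + \|Z\|$, and $e'\Delta < -r/2$ on the
event $U \in \K$. By \eqref{eq:mono}, $\Delta'(re/2 + Z) \geq 0$. Thus
$U \in \K$ implies
$$
r^2/4 < \|Z\|\,(2R + r/2 + \|Z\|).
$$
As $r \leq R$, this forces $\|Z\| > r^2/(12R) = \eta^2R/12$. Markov's
inequality proves (b).

If $R = \infty$, take $x_0$ with $T(x_0) - x_0 = 2he$, where
$\|e\| = 1$ and $h$ is arbitrarily large, and let $\mu = x_0 + he$.
Now \eqref{eq:mono} reads $(U - he)'(he + Z) \geq 0$. If
$\|Z\| \leq h/3$, this gives $\|U\| \geq h/2$. Letting $h \to \infty$
proves the last claim.
\end{proof}

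\begin{proof}[Proof of Proposition~\ref{prop:subadd}]
We use the original coordinates. The set $\mathcal{D}$ on the right is
closed, convex and symmetric. Compare the criterion at $\hat\beta$ and
at $\hat\beta + b$, and use
$\pen(\hat\beta + b) \leq \pen(\hat\beta) + \pen(b)$. This shows that
$\bLS - \hat\beta \in \mathcal{D}$, so $\M \subseteq \mathcal{D}$. If
$\bLS$ is an interior point of $\mathcal{D}$, the defining
inequalities are strict for $b \neq 0$. Then $\hat\beta = 0$ and
$-\bLS \in \M$. Taking closures gives $\mathcal{D} \subseteq \M$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:smallest}}

\begin{proof}[Proof of Proposition~\ref{prop:norm}]
We first bound $\rho(X)$. Let $r_0 = 0$ and
$r_{k+1} = \sqrt{v^*}(1 + r_k)$, so that $r_p \leq p\,(v^*)^{p/2}$.
For $S \subseteq \{1,\dots,p\}$, let $P_S$ be the orthogonal
projection onto $\operatorname{span}\{u_i : i \in S\}$, and define
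$$
F(x) = \max_S\big\{\|x - P_Sx\|^2 + r_{|S|}^2\big\}.
$$
We claim that if $|u_j'x| \leq 1$, then some maximizing set contains
$j$. Let $S$ be a maximizer with $j \notin S$ and $|S| = k$.
Comparison with the empty set gives $\|P_Sx\| \leq r_k$. By
\eqref{eq:dist}, $\gamma = \|u_j - P_Su_j\|$ satisfies
$\gamma^2 \geq 1/v^*$. Therefore
\begin{align*}
\|P_{S \cup \{j\}}x\|^2 - \|P_Sx\|^2
& = \frac{((u_j - P_Su_j)'x)^2}{\gamma^2}
\leq \frac{(1 + r_k\sqrt{1 - \gamma^2})^2}{\gamma^2} \\
& \leq \frac{(1 + r_k)^2}{\gamma^2} - r_k^2 \leq r_{k+1}^2 - r_k^2,
\end{align*}
so $S \cup \{j\}$ is a maximizer too. The term belonging to a set that
contains $j$ does not change when $x$ moves along $u_j$. Applying the
claim at the point $D_{j,\tau}x$ thus gives
$F(D_{j,\tau}x) \leq F(x)$. Every reachable point consequently
satisfies $\|x\|^2 \leq F(x) \leq F(0) = r_p^2$.

Next, let $Q_j = I - u_ju_j'$. The reachable points are the sums
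$$
D_{j_1,\tau_1}\cdots D_{j_m,\tau_m}\,0
= \sum_{k=1}^m \tau_k\,Q_{j_1}\cdots Q_{j_{k-1}}u_{j_k},
$$
so $\N$ is symmetric. Put $x^0 = x$ and $x^k = Q_{j_k}x^{k-1}$. The
inner product of the above sum with $x$ is
$\sum_k\tau_k\,u_{j_k}'x^{k-1}$, and
$|u_{j_k}'x^{k-1}| = \|x^k - x^{k-1}\|$. Maximizing over the $\tau_k$
and the indices shows that $\|b\|_* = \sigma h(x)$, where $h$ is the
support function of $\N$. The estimator $\hat\beta_*$ thus corresponds
to the minimizer of $\xi \mapsto \|x - \xi\|^2/2 + t_\delta h(\xi)$.
By Moreau's decomposition \citep{Moreau65}, this minimizer is
$x - \pi$, where $\pi$ is the point of $t_\delta\N$ nearest to $x$.
Hence $\hat\beta_* - \bLS \in t_\delta\N$.

Each $D_{j,\tau}$ is affine and preserves the reachable points, so it
maps $\N$ into itself. Suppose that $|u_j'x| \leq t_\delta$. With
$\tau = u_j'x/t_\delta$, the point
$$
\tilde\pi = t_\delta D_{j,\tau}(\pi/t_\delta) = \pi + (u_j'(x - \pi))\,u_j
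$$
lies in $t_\delta\N$, and
$\|x - \tilde\pi\|^2 = \|x - \pi\|^2 - (u_j'(x - \pi))^2$. Since $\pi$
is the nearest point, $u_j'(x - \pi) = 0$. This says that
$\hat\beta_{*,j} = 0$. If $x \in t_\delta\B$, it holds for all $j$, so
$x = \pi$. Thus $\B \subseteq \N$, and $h$ is a norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zeros}]
Let $\eta = (1 - d)/4$ and $t = (1 - 2\eta)t_\delta$. We begin by
replacing the reachable points by a finite set. For
$x = \sum_ja_ju_j$, let $[x]$ be obtained by rounding each $a_j$
towards zero to a multiple of $\eta/p$. Then $\|[x] - x\| \leq \eta$.
For reachable $x$, \eqref{eq:dist} and Proposition~\ref{prop:norm}
give $|a_j| \leq \sqrt{v}\,\|x\| \leq p\,v^{(p+1)/2}$. The set $G$ of
rounded reachable points therefore has at most $M$ elements, where $M$
depends only on $p$, $v$ and $d$.

Consider the event that
\begin{equation} \label{eq:event}
u_j'T(tg + Z) = 0 \quad \text{for all } g \in G \text{ and all } j
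\text{ with } |u_j'g| \leq 1 + \eta.
\end{equation}
Since $t(1 + \eta) \leq (1 - \eta)t_\delta$, \eqref{eq:NP} bounds the
probability of its complement by
$$
pM\,\Phi\big((1 - \eta)t_\delta + \Phi^{-1}(\delta)\big).
$$
This tends to zero with $\delta$, because
$\Phi^{-1}(\delta)/t_\delta \to -1$. Choose $\delta_0$ so that, for
$\delta \leq \delta_0$, the bound is below $1/2$ and
$\eta t_\delta > \sqrt{2p}$. As $\P(\|Z\|^2 \leq 2p) \geq 1/2$, there
is a value $z$ of $Z$ that satisfies both \eqref{eq:event} and
$\|z\| \leq \sqrt{2p}$. We fix it. The rest of the proof is
deterministic.

Taking $g = 0$ in \eqref{eq:event} gives $T(z) = 0$. By
\eqref{eq:subgrad}, $z$ is a global minimizer of $\psi$. Now let
$x^0 = 0$ and $x^k = D_{j_k,\tau_k}x^{k-1}$, and put $g^k = [x^k]$.
Only the coefficient of $u_{j_k}$ changes in step $k$, so
$g^{k-1} - g^k$ is a multiple of $u_{j_k}$. Moreover,
$|u_{j_k}'g^k| \leq 1 + \eta$. Hence \eqref{eq:subgrad} and
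\eqref{eq:event} give
$$
\psi(tg^{k-1} + z) \geq \psi(tg^k + z) + t\,T(tg^k + z)'(g^{k-1} - g^k)
= \psi(tg^k + z).
$$
By induction, every point of $z + tG$ minimizes $\psi$. By convexity,
so does every point of the convex hull of $z + tG$.

Since $\E \subseteq \N$, the support function $h$ of $\N$ satisfies
$h(e) \geq 1$ for unit vectors $e$. Thus
$$
\max_{g \in G}e'(z + tg) \geq t\,h(e) - t\eta - \sqrt{2p}
\geq \big(t(1 - \eta) - \sqrt{2p}\big)\,h(e),
$$
and $t(1 - \eta) - \sqrt{2p} > (1 - 4\eta)t_\delta = d\,t_\delta$. So
$d\,t_\delta\N$ lies in the interior of a set on which $\psi$ is
constant. There, \eqref{eq:subgrad} forces $T = 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smallest}]
The factors $v^*$ stay bounded. Fix $0 < d < d_1 < 1$. If
$\mu \in d\,t_\delta\N$ and $\|Z\| \leq (d_1 - d)t_\delta$, then
$\mu + Z \in d_1t_\delta\N$. By Theorem~\ref{thm:zeros},
\begin{equation} \label{eq:allzero}
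\P_\beta(\hat\beta = 0) \to 1,
\end{equation}
uniformly over $\beta \in d\,t_\delta\N$ and over all penalized
estimators with $\fsp(\hat\beta) \leq \delta$. Suppose that
$m_n \in d\,t_\delta\N \setminus \K_n$ along a subsequence. At
$\beta = -m_n$, the region fails to cover whenever $\hat\beta = 0$, so
the minimal coverage tends to zero along this subsequence. This proves
(a).

Part (b) follows from
$\hat\beta_* - \beta \in (t_\delta + \|Z\|)\N$. For part (c), the
maximal risk of $\hat\beta_*$ is at most
$(t_\delta\rho(X) + \sqrt{p})^2$, where $\rho(X) \geq 1$. Conversely,
apply \eqref{eq:allzero} at a point of $d\,t_\delta\N$ with maximal
norm and let $d \uparrow 1$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:compare}}

\begin{proof}[Proof of Proposition~\ref{prop:AL}]
We use the original coordinates and put $m = \bAL - \bLS$. Lemma~1 of
\cite{AmannSchneider18} states that $m_j(X'Xm)_j \leq \lambda_j$ for
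all $j$. Summing gives $\|Xm\| \leq \sigma t_\delta V$. If
$\bALj \neq 0$, the first-order condition yields
$$
\lambda_j/|\bLSj| = |X_j'Xm| \leq \|X_j\|\,\sigma t_\delta V.
$$
Hence $|\bLSj| \geq \sigma t_\delta\sqrt{v_j}/\|X_j\| = t_\delta s_j$.
This has probability at most $\delta$ when $\beta_j = 0$.
\end{proof}

The remaining proofs rest on the numbers $w_1,\dots,w_p \geq 1$
defined recursively by
\begin{equation} \label{eq:w}
u_{ii}\,w_i = 1 + \sum_{j < i}|u_{ji}|\,w_j.
\end{equation}
This is a linear system for the comparison matrix of a triangular
matrix. It is well known in numerical analysis that its solution can
be large even if the matrix itself is well conditioned
\citep[see][]{Higham87}.

\begin{lemma} \label{lem:spread}
Let $T$ satisfy \eqref{eq:mono}, let $Z$ be any random vector, and
suppose that
$$
\P(u_j'T(x + Z) \neq 0) \leq q \quad \text{for all } x \text{ and } j
\text{ with } |u_j'x| \leq 1.
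$$
Let $I$ be a disjoint union of index sets $I_1,\dots,I_\ell$ of size
$N$ such that, for $i \in I_l$, the vector $u_i$ is supported on
$\{i\} \cup I_1 \cup \dots \cup I_{l-1}$. Then every $x \in \R^p$ with
$|x_i| < w_i$ for all $i \in I$ satisfies
$$
\P\big(T_i(x + Z) \neq 0 \text{ for some } i \in I\big)
\leq \big((2N + 1)^\ell - 1\big)\,q.
$$
\end{lemma}

\begin{proof}
We use induction on $\ell$, the case $\ell = 0$ being trivial. Let
$J = I \setminus I_\ell$, and choose $a < 1$ with $|x_i| < aw_i$ for
all $i \in I_\ell$. For each $i \in I_\ell$, define two points
$x^{i,\pm}$ by
$$
x^{i,\pm}_i = \pm aw_i, \qquad
x^{i,\pm}_j = \mp a\sgn(u_{ji})\,w_j \quad (j \in J),
$$
with all other coordinates equal to those of $x$. By \eqref{eq:w},
$u_i'x^{i,\pm} = \pm a$. The induction hypothesis applies to $x$ and
to the $2N$ points $x^{i,\pm}$. Thus, outside an event of probability
at most
$$
(2N + 1)\big((2N + 1)^{\ell-1} - 1\big)q + 2Nq = \big((2N + 1)^\ell - 1\big)q,
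$$
the coordinates of $T$ in $J$ vanish at $x + Z$ and at all
$x^{i,\pm} + Z$, and $u_i'T(x^{i,\pm} + Z) = 0$ for all
$i \in I_\ell$. By the support condition and $u_{ii} > 0$, it follows
that $T_i(x^{i,\pm} + Z) = 0$. Since $x^{i,\pm} - x$ is supported on
$J \cup \{i\}$, inequality \eqref{eq:mono} reduces to
$$
-T_i(x + Z)\,(\pm aw_i - x_i) \geq 0.
$$
The second factor is positive for one sign and negative for the other,
so $T_i(x + Z) = 0$.
\end{proof}

We also need a family of \emph{layered designs}. Let $N$ be a power of
two, and let $H$ be an orthogonal $N \times N$ matrix with entries
$\pm N^{-1/2}$, that is, a scaled Hadamard matrix. Let $B$ consist of
$\ell \times \ell$ blocks of size $N$, with $H$ on the first block
superdiagonal and zeros elsewhere. For $0 < c < 1$, define $A$ by
$$
(A^{-1})' = I + cB.
$$
Such a matrix, or a direct sum of such matrices and an identity matrix,
is turned into a design by appending rows of zeros. It has the
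following three properties.

\begin{enumerate}[label=(L\arabic*),ref=(L\arabic*)]
\item \label{L1} The condition number of $A'A$ is at most
$((1 + c)/(1 - c))^2$. Indeed, $\|B\| \leq 1$, so the singular values
of $I + cB$ lie in $[1 - c,1 + c]$.

\item \label{L2} We have $v^* \leq (1 + c^2)/(1 - c^2)$. Indeed, the
columns of $I + cB$ have squared length at most $1 + c^2$. The rows of
its inverse $\sum_k(-c)^kB^k$ have squared length at most
$\sum_kc^{2k}$, since $B^k$ has the orthogonal blocks $H^k$ on the
$k$-th block superdiagonal.

\item \label{L3} The $\ell$ consecutive layers of $N$ indices satisfy
the support condition of Lemma~\ref{lem:spread}, and
$w_i \geq (c\sqrt{N})^{l-1}$ in layer $l$. This follows from
\eqref{eq:w}, because $|u_{ji}|/u_{ii} = c/\sqrt{N}$ for each of the
$N$ indices $j$ in the preceding layer.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Let $T(x) = x - \pi$, where $\pi$ is the point of $\N$ nearest to $x$.
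By the proof of Proposition~\ref{prop:norm}, this is a penalized
estimator with $u_j'T(x) = 0$ whenever $|u_j'x| \leq 1$. Apply
Lemma~\ref{lem:spread} with $Z = 0$, $q = 0$ and $I_l = \{l\}$ for
$l = 1,\dots,p$. It shows that $T$ vanishes on $\prod_i(-w_i,w_i)$, so
this box lies in $\N$. Hence
\begin{equation} \label{eq:rho}
\rho(X) \geq \|w\| \geq \sqrt{p}.
\end{equation}

The upper bound in (a) follows from Proposition~\ref{prop:norm}. For
the lower bound, let $N$ be the smallest power of two with
$N \geq 12/(v - 1)$, so that $N < 24/(v - 1)$. Take the layered design
with $c = 2/\sqrt{N}$ and $\ell = \lfloor p/N\rfloor$, completed by an
identity matrix. Since $c^2 \leq (v - 1)/3 \leq 1/3$, \ref{L2} gives
$v^* \leq 1 + 3c^2 \leq v$. By \ref{L3} and \eqref{eq:rho},
$\rho(X) \geq 2^{\ell-1} \geq 2^{(v-1)p/24 - 2}$.

For (b), orthogonalize the columns of $X$ from the last to the first.
By Bartlett's decomposition \citep[Theorem~3.2.14]{Muirhead82}, the
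entries of $A$ on and below the diagonal are independent, those below
it are standard normal, and $A_{kk}^2 \sim \chi^2_{n-p+k}$. With
probability at least $1 - pe^{-n/2}$, all diagonal entries are at most
$2\sqrt{n}$. We condition on such a diagonal and reveal the rows of
$A$ one at a time.

Let $A_{k-1}$ be the leading submatrix of order $k - 1$, and let $g_k$
consist of the first $k - 1$ entries of row $k$. Block inversion gives
$$
u_{jk}/u_{kk} = -g_k'A_{k-1}^{-1}e_j \qquad (j < k),
$$
where $e_j$ is the $j$-th unit vector. The first $k - 1$ rows
determine $w_1,\dots,w_{k-1}$. Given these rows, each of the above
ratios is centered normal with standard deviation at least
$1/A_{jj} \geq 1/(2\sqrt{n})$. Its absolute value is therefore below
$1/(8\sqrt{n})$ with probability at most $1/4$. Put
$W_k = w_1 + \dots + w_k$. By Markov's inequality, with conditional
probability at least $1/2$, the indices $j$ for which this happens
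carry at most half of $W_{k-1}$. In that case \eqref{eq:w} gives
$$
W_k \geq \left(1 + \frac{1}{16\sqrt{n}}\right)W_{k-1}
\geq e^{1/(17\sqrt{n})}\,W_{k-1}.
$$
The number of such steps dominates a binomial variable with parameters
$p - 1$ and $1/2$. It is thus at least $p/3$ with probability tending
to one. As $W_1 = 1$ and $W_k$ is increasing, the lower bound follows
from $\rho(X) \geq \|w\| \geq W_p/\sqrt{p}$.

Now let $p^2/n \to 0$. With probability at least $1 - 2e^{-p/2}$, all
singular values of $X$ are within $2\sqrt{p}$ of $\sqrt{n}$
\citep[Theorem~II.13]{DavidsonSzarek01}. Then $\Gamma - I$ has
spectral norm $O(\sqrt{p/n}) = o(p^{-1/2})$, so its absolute row sums
are eventually at most $1/2$. For $x = \sum_ia_iu_i$, the map
$D_{j,\tau}$ replaces $a_j$ by $\tau - \sum_{i \neq j}\Gamma_{ji}a_i$
and keeps the other coefficients. It therefore preserves the property
$\max_i|a_i| \leq 2$. All reachable points thus satisfy
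$\|x\|^2 = a'\Gamma a \leq 6p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $\theta = \eta/4$. Choose $c \in (0,1)$ with
$((1 + c)/(1 - c))^2 \leq 1 + \eta$, and then a power of two $N$ with
$c^2N \geq (2N + 1)^{1-\theta}$. Let $\ell$ be the largest integer
with
$$
(2N + 1)^\ell \leq \delta^{-(1-2\theta)}.
$$
For small $\delta$ we have $\ell \geq 1$, and
$k = N\ell \leq N\log(1/\delta) \leq p$. Let $A$ be the direct sum of
$\lfloor p/k\rfloor \geq p/(2k)$ copies of the layered design and an
identity matrix. The singular values of $A^{-1}$ lie in
$[1 - c,1 + c]$ as in \ref{L1}, which gives the bound on the condition
number. We choose $\beta$ so that $\mu = w/2$.

To prove (a), note that by \eqref{eq:NP}, Lemma~\ref{lem:spread}
applies to each copy with $q = \Phi(1 + \Phi^{-1}(\delta))$. Since
$\log\Phi(-s) \sim -s^2/2$ as $s \to \infty$, we have
$q \leq \delta^{1-\theta}$ for small $\delta$. Call a copy good if
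$T(\mu + Z)$ vanishes on all its coordinates. Each copy fails to be
good with probability at most $(2N + 1)^\ell q \leq \delta^\theta$. By
Markov's inequality, at least half of the copies are good with
probability at least $1 - 2\delta^\theta$. By \ref{L3}, the last layer
of a good copy contributes to $\|T(\mu + Z) - \mu\|^2$ at least
$$
\frac{N(c^2N)^{\ell-1}}{4} \geq \frac{(c^2N)^\ell}{4}
\geq \frac{(2N + 1)^{\ell(1-\theta)}}{4}
\geq \frac{\delta^{-(1-3\theta)}}{4(2N + 1)},
$$
where the last step uses the maximality of $\ell$. With the stated
probability, we therefore have
$$
\|\hat\beta - \beta\|_X^2 \geq
\frac{p}{4N\log(1/\delta)}\cdot\frac{\delta^{-(1-3\theta)}}{4(2N + 1)}.
$$
As $3\theta < \eta$, this exceeds $p/\delta^{1-\eta}$ once $\delta$ is
below a threshold that depends only on $\eta$.

For (b), note that $X'X$ is block diagonal with blocks of size at most
$k$, so the adaptive Lasso problem separates over the blocks. Tune
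each block as in Proposition~\ref{prop:AL}. Then
$\fsp(\bAL) \leq \delta$. Since $v^* \leq 2$ by \ref{L2}, a block of
size $k_0$ contributes at most $2k_0^2t_\delta^2$ to
$\|\bAL - \bLS\|_X^2$. The total is at most
$2kp\,t_\delta^2 \leq 4Np\log^2(1/\delta)$.
\end{proof}

\end{document}
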